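# The exact price of ideal adaptation in adaptive smoothing splines

Claude

*Autonomous unpublished manuscript*

**Abstract:** The penalty function of an adaptive smoothing spline is usually chosen with the aim of matching an oracle that knows the best penalty. We determine how close any estimator can come to this oracle. For cubic splines and bounded regression functions, if the ideal risk is $R$, then the best risk that can be guaranteed has exact order $R^{9/10}$. The price of ideal adaptation is therefore $n^{1/10}$, and it is attained by generalized cross validation over an explicit finite set of penalties. For the oracle that minimizes the realized loss, we identify the ideal loss of every bounded function up to a factor $n^{o(1)}$, and show that the exponent becomes $4/5$. The asymptotic optimality asserted by Kim and Huo (2014) fails for every estimator, at almost every function drawn from a smooth prior. We also solve their open problem on when the ideal risk is parametric. The results extend to splines of higher order.

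**MSC 2020 subject classifications:** Primary 62G08; secondary 62G20, 62C20.

**Keywords and phrases:** Adaptive smoothing splines, generalized cross validation, ideal spatial adaptation, minimax risk, oracle inequality.

## 1. Introduction

Suppose that a function $f$ on $[0,1]$ is to be recovered from

$$y_i=f(x_i)+\epsilon_i,\qquad x_i=i/n,\qquad i=1,\dots,n, \tag{1}$$

where the $\epsilon_i$ are independent $N(0,\sigma^2)$. The adaptive smoothing spline of order $m$ solves

$$\min_{u\in W_2^m[0,1]}\ \frac1n\sum_{i=1}^n\{y_i-u(x_i)\}^2+\int_0^1\lambda(x)\{u^{(m)}(x)\}^2dx. \tag{2}$$

The cubic spline corresponds to $m=2$. The penalty function $\lambda(x)$ lets the amount of smoothing follow the local roughness of $f$, and many rules for choosing it have been proposed (Abramovich and Steinberg, 1996; Pintore, Speckman and Holmes, 2006; Storlie, Bondell and Reich, 2010; Wang, Du and Shen, 2013). A basic question is whether any rule can perform as well as the best $\lambda(x)$.

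Related problems suggest that it can. For constant $\lambda$, generalized cross validation (GCV) and Mallows' criterion match the oracle asymptotically (Li, 1986; Kneip, 1994). Polynomially many such families can be searched at logarithmic cost (Arlot and Bach, 2009; Bellec and Yang, 2019). The oracles for wavelets, piecewise polynomials and variable-knot splines can be matched up to logarithmic factors (Donoho and Johnstone, 1994). For (2), Kim and Huo (2014) let $\lambda(x)$ take a separate value between each pair of adjacent design points. They asserted that a multivariate GCV (mGCV) matches the oracle with a ratio tending to one. They left open when their assumption on the ideal risk holds.

We show that the price of not knowing $\lambda(x)$ is a power of $n$, and we find the power. For cubic splines the results are as follows.

| | Oracle minimizing the risk | Oracle minimizing the loss |
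|---|---|---|
| Ideal error for nonlinear $f\in C^2$ with finitely many inflections | $\asymp n^{-8/9}$ | $O(n^{-1}\log n)$ |
| Minimax risk over bounded $f$ with ideal error at most $\rho$ | $\asymp\rho^{9/10}$ | $\rho^{4/5}n^{o(1)}$ |
| Smallest worst-case ratio of risk to ideal error, $f$ bounded | $\asymp n^{1/10}$ | $n^{1/5+o(1)}$ |

The reason is that a penalty function can store the regression function. Wang, Du and Shen (2013) showed, for $f\in C^{2m}$ and smooth $\lambda$, that the leading bias is proportional to $(\lambda f^{(m)})^{(m)}$. An oracle can take $\lambda=g/f^{(m)}$ with $g$ smooth and so cancel all the irregularity of $f^{(m)}$. Our lower bounds exploit this. Our upper bounds show that no penalty function, however irregular, can gain more.

The closest earlier result in spirit is that of Devroye and Lugosi (2000), who proved that the $L_1$ oracle for variable-bandwidth density estimates cannot be matched within a constant factor. To our knowledge, no lower bound of this kind, and no matching upper bound, was known for (2).

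Section 2 reviews the estimator and the two oracles. Section 3 treats the ideal risk and Section 4 the ideal loss. Section 5 concludes, and the proofs are in the appendices.

## 2. A review of adaptive smoothing splines and their oracles

### 2.1. Adaptive smoothing splines and mGCV

Following Kim and Huo (2014), let $\lambda(x)=\lambda_i>0$ on $[x_i,x_{i+1})$, and put $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_{n-1})$. Write $\mathbf f$ for the vector of values $f(x_i)$ and $\|\cdot\|$ for the Euclidean norm. The fitted values of (2) are $\mathbf S(\boldsymbol\lambda)\mathbf y$ for a symmetric matrix $\mathbf S(\boldsymbol\lambda)$. The loss and the criterion of Craven and Wahba (1979) are

$$L_n(\boldsymbol\lambda)=n^{-1}\|\mathbf S(\boldsymbol\lambda)\mathbf y-\mathbf f\|^2,\qquad
\mathrm{mGCV}_n(\boldsymbol\lambda)=\frac{n^{-1}\|\mathbf y-\mathbf S(\boldsymbol\lambda)\mathbf y\|^2}{\{1-n^{-1}\operatorname{tr}\mathbf S(\boldsymbol\lambda)\}^2}. \tag{3}$$

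The values $\lambda_i=0$ and $\lambda_i=\infty$ are allowed as limits. For an arbitrary estimator $\hat{\mathbf f}$, we write $L_n(\hat{\mathbf f})=n^{-1}\|\hat{\mathbf f}-\mathbf f\|^2$.

### 2.2. The ideal risk and the ideal loss

The *ideal risk* and the *ideal loss* are

$$R_n^*(\mathbf f)=\inf_{\boldsymbol\lambda}\mathbb EL_n(\boldsymbol\lambda),\qquad L_n^*(\mathbf f)=\mathbb E\inf_{\boldsymbol\lambda}L_n(\boldsymbol\lambda). \tag{4}$$

They satisfy $m\sigma^2/n\le L_n^*\le R_n^*\le\sigma^2$. All our results hold, with the same proofs, if the infima run over all measurable $\lambda(x)$ bounded away from $0$ and $\infty$.

An estimator is *asymptotically optimal* in the sense of Li (1986) if

$$L_n(\hat{\mathbf f})\big/\inf_{\boldsymbol\lambda}L_n(\boldsymbol\lambda)\to1\quad\text{in probability}. \tag{5}$$

Theorem 10 of Kim and Huo (2014) asserts (5) for mGCV. Among its conditions is

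**(A.1)** $\quad nR_n^*(\mathbf f)\to\infty$.

Their open problem is to decide when (A.1) holds.

Throughout, a *polynomial* has degree less than $m$, and $\mathcal B(A)=\{\mathbf f:\max_i|f(x_i)|\le A\}$. We write $N(u)$ for the least number of intervals into which the domain can be divided so that $u^{(m)}\ge0$ or $u^{(m)}\le0$ on each. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $m$, and $n\ge C$.

## 3. The price of the ideal risk

### 3.1. The minimax risk at a given ideal risk

Our main result gives the minimax risk for every signal amplitude and every level of the ideal risk.

**Theorem 1.** *Let $\sigma\le A\le\infty$ and $C\sigma^2/n\le\rho\le\sigma^2$. Then*

$$\inf_{\hat{\mathbf f}}\ \sup_{\mathbf f\in\mathcal B(A):\,R_n^*(\mathbf f)\le\rho}\mathbb EL_n(\hat{\mathbf f})\ \asymp\ \rho\,\min\left\{\Big(\frac{A^2}{\rho}\Big)^{\frac1{4m+2}},\ \sqrt n\Big(\frac{\rho}{\sigma^2}\Big)^{\frac1{4m}},\ \frac{\sigma^2}{\rho}\right\}, \tag{6}$$

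*where the infimum is over all estimators.*

The lower bound is proved in Appendix B and the upper bound in Appendix C.

For fixed finite $A$ and $\sigma$, the first term in the minimum is the smallest up to a constant. Thus (6) has order $\rho^{(4m+1)/(4m+2)}$, with no logarithmic factor.

### 3.2. Attaining the bound by mGCV

A suitably restricted mGCV attains this order without knowledge of $\rho$, $A$ or $\sigma$.

A *dyadic tree* $T$ is obtained from $(0,2^{\lceil\log_2n\rceil}]$ by repeatedly halving intervals of length at least 2. Let $|T|$ be its number of leaves. Set $\lambda_i^T=0$ if $i$ and $i+1$ lie in different leaves, or if $i=\lfloor jn/(520|T|)\rfloor$ for an integer $j$. Set $\lambda_i^T=\infty$ otherwise. Let $\hat{\boldsymbol\lambda}$ minimize $\mathrm{mGCV}_n$ over

$$\Lambda_n=\{\boldsymbol\lambda^T:\ |T|\le n/(1042m)\}.$$

These fits are piecewise polynomial, as in dyadic CART (Donoho, 1997). The additional breaks make the degrees of freedom large enough to pay for the search. The numerical constants have not been optimized.

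**Theorem 2.** *For $\sigma\le A<\infty$, there is $C=C(m,A,\sigma)$ such that*

$$\mathbb EL_n(\hat{\boldsymbol\lambda})\le C\,R_n^*(\mathbf f)^{\frac{4m+1}{4m+2}}\qquad\text{for all }\mathbf f\in\mathcal B(A).$$

See Appendix C for the proof. Taking $\rho=C\sigma^2/n$ in Theorem 1 and using $R_n^*\ge m\sigma^2/n$ in Theorem 2 gives the following.

**Corollary 3 (Price of ideal adaptation).** *For $\sigma\le A<\infty$, with constants depending on $m$, $A$ and $\sigma$,*

$$\inf_{\hat{\mathbf f}}\sup_{\mathbf f\in\mathcal B(A)}\frac{\mathbb EL_n(\hat{\mathbf f})}{R_n^*(\mathbf f)}\asymp n^{1/(4m+2)}.$$

Theorem 7 of Kim and Huo (2014) considers penalties with $\max_i\lambda_i/\min_i\lambda_i$ bounded. This restriction does not remove the obstacle. Even if the oracle must keep that ratio at most 2, the price is at least of order $n^{1/(2m+1)-1/(4m+1)}$; see the end of Appendix B.

### 3.3. The ideal risk of a fixed function

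The next theorem solves the problem of when (A.1) holds.

**Theorem 4.** *Let $f$ be continuous on $[0,1]$.*

*(a) If $f$ is piecewise polynomial with finitely many pieces, then $nR_n^*(\mathbf f)$ is bounded. In every other case (A.1) holds.*

*(b) If $f\in C^m$ is not a polynomial and $N(f)<\infty$, then $R_n^*(\mathbf f)\asymp n^{-4m/(4m+1)}$, with constants depending also on $f$ and $\sigma$.*

The proof is given in Appendix D. The rate in (b) is the one normally associated with $2m$ derivatives. The oracle reaches it with $m$ derivatives and no boundary conditions.

## 4. The price of the ideal loss

### 4.1. A characterization of the ideal loss

The oracle in (5) also sees the noise. It turns out to pay only for the sign changes of the $m$th derivative. Define

$$K_n(\mathbf f)=n^{-1}\inf_{u\in W_2^m}\big\{\|\mathbf f-\mathbf u\|^2+\sigma^2N(u)\big\},\qquad \omega_n=\exp\big(C\sqrt{\log n\,\log\log n}\big)=n^{o(1)}.$$

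In this section $\sigma\le A<\infty$ are fixed, and constants may depend on them.

**Theorem 5.** *(a) If $m\ge2$, then for every $\mathbf f\in\mathcal B(A)$,*

$$K_n(\mathbf f)/\omega_n\le L_n^*(\mathbf f)\le C(\log n)^2K_n(\mathbf f).$$

*(b) For any $m$, if $f\in C^m$ is fixed and $N(f)<\infty$, then $L_n^*(\mathbf f)=O(n^{-1}\log n)$.*

Appendix E contains the proof.

### 4.2. Consequences for asymptotic optimality

The estimator of Section 3.2 also has the best possible exponent against this stronger oracle.

**Theorem 6.** *Let $m\ge2$. For all $\mathbf f\in\mathcal B(A)$,*

$$\mathbb EL_n(\hat{\boldsymbol\lambda})\le\omega_nL_n^*(\mathbf f)^{\frac{2m}{2m+1}}.$$

*Conversely, for $C\sigma^2n^{-1}\log n\le\rho\le\sigma^2$,*

$$\inf_{\hat{\mathbf f}}\ \sup_{\mathbf f\in\mathcal B(A):\,L_n^*(\mathbf f)\le\rho}\mathbb EL_n(\hat{\mathbf f})\ge c\,(\rho/\log n)^{\frac{2m}{2m+1}}.$$

*Hence $\inf_{\hat{\mathbf f}}\sup_{\mathcal B(A)}\mathbb EL_n(\hat{\mathbf f})/L_n^*(\mathbf f)=n^{1/(2m+1)+o(1)}$.*

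The failure of (5) is not confined to worst cases that change with $n$.

**Theorem 7.** *Fix $f_0\in C^{m+1}[0,1]$ and $\delta>0$. With $\xi_j$ independent $N(0,1)$, let*

$$f(x)=f_0(x)+\delta\Big\{\xi_0x^m+\sum_{j\ge1}j^{-m-3}\xi_j\cos2\pi jx\Big\}.$$

*For any sequence of estimators and almost every such $f$, (A.1) holds and*

$$P_f\Big\{L_n(\hat{\mathbf f})\ge n^{1/(2m+7)}\inf_{\boldsymbol\lambda}L_n(\boldsymbol\lambda)\Big\}\to1.$$

Theorems 6 and 7 are proved in Appendix F.

Thus no change of selection criterion can restore the conclusion of Theorem 10 of Kim and Huo (2014). Their argument uses $\sup_{\boldsymbol\lambda}|L_n(\boldsymbol\lambda)/\mathbb EL_n(\boldsymbol\lambda)-1|\to0$, their equation (28), which is derived from Chebyshev's inequality at a single $\boldsymbol\lambda$. Theorems 4(b) and 5(b) show that this uniform statement is false.

## 5. Conclusion

The ideal adaptive smoothing spline is out of reach by a power of $n$. The attainable risk is an explicit power of the ideal error, and a restricted mGCV achieves the best power for both oracles. For the ideal risk our bounds are sharp up to constants. For the ideal loss they are sharp up to $n^{o(1)}$ when $m\ge2$. We have treated only equispaced designs with Gaussian noise, and $\Lambda_n$ is a theoretical device whose finite-sample behavior we have not studied.

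## Appendix A: Preliminary results

In Appendices A–E and in the proof of Theorem 6, we rescale so that $\sigma=1$, $x_i=i$, and the objective is

$$\sum_i\{y_i-u(i)\}^2+\int_1^n\lambda\,(u^{(m)})^2.$$

Put $\theta=1/\lambda$, $\mathcal R=nR_n^*$, $\mathcal L=nL_n^*$ and $\mathcal K=nK_n$. These quantities are defined for vectors of any length. A *cell* is an interval $[i,i+1]$. One letter denotes both a function and its vector of values, and $\|v\|_I^2=\sum_{i\in I}v_i^2$.

**The smoothing matrix.** Let $\mathcal V$ be the orthogonal complement of the polynomials in $\mathbb R^n$, with orthogonal projection $\Pi$. For $v\in\mathcal V$, Taylor's formula gives

$$v^Tu=\int\phi_v\,u^{(m)},\qquad \phi_v(x)=\sum_iv_i\frac{(i-x)_+^{m-1}}{(m-1)!}. \tag{7}$$

If $v$ is supported in an interval, so is $\phi_v$. Define a symmetric operator $G$ on $\mathcal V$ by $v^TGv=\int\theta\phi_v^2$.

Let $u$ be the fit to a data vector $z$, and let $b=z-u$. The first-order condition is $b^Th=\int\lambda u^{(m)}h^{(m)}$ for all $h\in W_2^m$. With (7), it gives

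$$b\in\mathcal V,\qquad u^{(m)}=\theta\phi_b,\qquad (I+G)b=\Pi z. \tag{8}$$

Thus $S$ is the identity on polynomials and equals $G(I+G)^{-1}$ on $\mathcal V$. The risk at $\theta$ is $r=\|b\|^2+\operatorname{tr}S^2\ge m$, where $b=(I-S)f$.

**Limits and cuts.** Since $S$ is continuous in $G$, we may allow $\theta=0$. We may also allow $\lambda=0$ on some cells. Indeed, if $u_0$ is a minimizer for such a $\lambda$, and $u_\delta$ is the minimizer for $\lambda+\delta$, comparison of the objectives gives $\|u_\delta-u_0\|^2\le\delta\int(u_0^{(m)})^2$. Setting $\lambda=0$ on a cell separates the problems on its two sides. Hence, if $f$ is the concatenation of vectors $f_1,\dots,f_k$, then

$$\mathcal R(f)\le\sum_j\mathcal R(f_j),\qquad\mathcal L(f)\le\sum_j\mathcal L(f_j). \tag{9}$$

**Averaging over cells.** Suppose that $h$ and its first $m-1$ derivatives vanish at 1, and that $h^{(m)}$ has integral zero on every cell. Then

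$$\max_{i\le n}|h(i)|\le n^{m-2}\int|h^{(m)}|. \tag{10}$$

For $m=1$ the left side is zero. For $m\ge2$, the function $h^{(m-1)}$ vanishes at the integers. Hence $\int|h^{(m-1)}|\le\int|h^{(m)}|$, and Taylor's formula gives (10).

For an interval $J$ with integer endpoints and length $|J|\ge1$, let $J^*$ be its closed $3m|J|$-neighborhood.

**Lemma 8.** *If $J^*\subset[1,n]$, there is $w_J\in\mathcal V$, supported in $J^*$, such that $0\le\phi_{w_J}\le1$, $\phi_{w_J}=1$ on $J$, and $\|w_J\|^2\le C|J|^{1-2m}$.*

*Proof.* Let $D$ be the $m$th difference matrix. Then $(Du)_i=\int B_iu^{(m)}$, where the cardinal B-splines $B_i\ge0$ are supported on $[i,i+m]$ and sum to one. Therefore $\phi_{D^Tc}=\sum_ic_iB_i$.

Fix a smooth $\chi$ with values in $[0,1]$ that equals 1 on $[-m,1]$ and vanishes outside $(-2m,2)$. Let $a$ be the left endpoint of $J$, and take $c_i=\chi((i-a)/|J|)$ and $w_J=D^Tc$. This vector has $O(|J|)$ nonzero entries, each of size $O(|J|^{-m})$. □

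**Lemma 9.** *Let $v_1,\dots,v_k\in\mathcal V$ be unit vectors supported in disjoint intervals, and let $r$ be the risk at $\theta$.*

*(a) For $\gamma>0$, at most $(1+1/\gamma)^2r$ of them satisfy $v_j^TGv_j\ge\gamma$.*

*(b) If $k\ge8r$ and $(v_j^Tf)^2\ge\beta$ for all $j$, then $k\beta\le4\sqrt r\,\|f\|$.*

*Proof.* The $v_j$ are orthogonal and $G$-orthogonal. If $k'$ of them satisfy the inequality in (a), then $S$ has $k'$ eigenvalues of size at least $\gamma/(1+\gamma)$. This proves (a).

For (b), part (a) shows that at least $k/2$ of the vectors have $v_j^TGv_j<1$. A normalized signed sum $v$ of these has $v^T(I+G)v\le2$ and $(v^Tf)^2\ge k\beta/2$. By (8) and the Cauchy–Schwarz inequality,

$$(v^Tf)^2=\{v^T(I+G)b\}^2\le2b^T(I+G)b=2b^Tf\le2\sqrt r\|f\|.\qquad\square$$

**Lemma 10.** *(a) If $f^{(m)}=\theta\phi_v$ with $v\in\mathcal V$, then $\|(I-S)f\|\le\|v\|$.*

*(b) If $\theta$ vanishes outside disjoint intervals $I_1,\dots,I_k$, where $k\ge1$, then*

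$$\operatorname{tr}S^2\le\operatorname{tr}S\le C\sum_{j=1}^k\Big\{1+\Big(|I_j|^{2m-1}\int_{I_j}\theta\Big)^{1/2m}\Big\}.$$

*Proof.* In (a), (7) gives $\Pi f=Gv$. Hence $(I-S)f=(I+G)^{-1}Gv$.

In (b), write $G=\sum_jG_j$ according to the intervals. Since $\operatorname{tr}G_j(I+G)^{-1}\le\operatorname{tr}G_j(I+G_j)^{-1}$, it suffices to treat one interval $I$. For an integer $p\ge1$, cut $I$ into at most $2p$ pieces, each of length at most $|I|/p$ and $\theta$-mass at most $p^{-1}\int\theta$.

Suppose that $v$ is orthogonal to polynomials on each piece and on each side of $I$. On a piece $I'$, only the entries of $v$ in $I'$ contribute to $\phi_v$. These vanish if $|I'|<1$, so in all cases $\phi_v^2\le2|I'|^{2m-1}\|v\|_{I'}^2$ on $I'$. Consequently

$$v^TGv\le2p^{-2m}|I|^{2m-1}\Big(\int\theta\Big)\|v\|^2$$

on a subspace of codimension at most $m(2p+2)$. Summing the resulting eigenvalue bounds, each truncated at 1, proves (b). □

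## Appendix B: Proof of the lower bound in Theorem 1

By a *cube of dimension $k$* we mean a set $\{f_0+\sum_{j\le k}\eta_j\psi_j:\eta\in\{0,1\}^k\}$, where the $\psi_j$ are orthogonal and $1/(m+1)\le\|\psi_j\|^2\le1$. Under the uniform prior, estimation splits into $k$ independent two-point problems. The minimax value of $\mathbb E\|\hat f-f\|^2$ on a cube is therefore at least $ck$.

**Lemma 11.** *Let $M,k,s$ be positive integers with $ks\le M/(16m^2)$, and put $\tau=(s/M)^{m-1/2}$. There is a cube of dimension $k$ in $\mathbb R^M$ whose elements are the values of functions satisfying $f^{(m)}\ge0$ and*

$$\max_i|f(i)|\le M^{m-1}\!\int f^{(m)}\le\frac{Ck}{\tau\sqrt M},\qquad \mathcal R(f)\le C\big\{1+(k^{4m}\tau^2)^{1/(4m+1)}\big\}.$$

*Proof.* Choose $J$ of length $\lfloor M/8m\rfloor$ with $J^*\subset[1,M]$. Choose $I\subset J$ with integer endpoints and length $(m+1)ks$. On each of the $k$ equal parts of $I$, place a B-spline $\Psi_j$ of degree $m$ with knot spacing $s$. It satisfies

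$$0\le\Psi_j\le1,\qquad\sum_i\Psi_j(i)=s,\qquad|\Psi_j^{(m)}|\le2^ms^{-m}.$$

Thus the vectors $\psi_j=s^{-1/2}\Psi_j$ are the edges of a cube.

Put $\alpha=2^ms^{-m-1/2}$. Let $f_0$ vanish to the left of $I$ and satisfy $f_0^{(m)}=3\alpha1_I$. For each $f$ in the cube, $f^{(m)}$ is constant on cells, lies in $[2\alpha,4\alpha]$ on $I$, and vanishes elsewhere. This gives the first bound.

For $d>0$, put $\gamma=\sqrt d\,M^{m-1/2}$, $\theta=f^{(m)}/\gamma$ and $v=\gamma w_J$. Then $f^{(m)}=\theta\phi_v$ and $\|v\|^2\le Cd$. Lemma 10 gives

$$\mathcal R(f)\le C\{d+1+k(\tau/\sqrt d)^{1/2m}\}.$$

Now take $d=(k^{4m}\tau^2)^{1/(4m+1)}$. □

With $r=n\rho$, the required lower bound is $cr\kappa$, where

$$\kappa=\min\big\{(A^2n/r)^{1/(4m+2)},\ (rn^{2m-1})^{1/4m},\ n/r\big\}. \tag{11}$$

If $\kappa$ is bounded by a constant, let the first $\lfloor r\rfloor-m$ coordinates of $f$ range over $\{0,1\}$, and let the others be zero. This is a cube, and $\mathcal R\le r$ on it by (9).

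For large $\kappa$, it suffices to find a cube of dimension at least $cr\kappa$ on which $\max|f(i)|\le CA$ and $\mathcal R\le Cr$. We then apply the construction to $(A/C,r/C)$, which changes $r\kappa$ only by a constant factor. Set

$$d=\min\{r,\kappa^{1+1/2m}\},\qquad p=\lfloor r/d\rfloor,\qquad M=\lfloor n/p\rfloor,$$

$$k=\lfloor\kappa d/(32m^2)\rfloor,\qquad s_0=M(d\kappa^{-4m})^{1/(2m-1)},\qquad s=\lceil s_0\rceil.$$

Note that $M\ge nd/(2r)$. If $d=r$, then $M=n$, and $s_0\ge1$ by the second term of (11). Otherwise $s_0=M/(\kappa d)\ge1/2$, by the third term. In both cases $s\le2s_0$. The inequality $d\le\kappa^{1+1/2m}$ gives $\kappa ds_0\le M$. Hence $ks\le M/(16m^2)$.

Lemma 11 now applies with $\tau^2\asymp d\kappa^{-4m}$. It gives $\mathcal R\le Cd$ and, by the first term of (11),

$$\max_i|f(i)|\le C\kappa^{2m+1}\sqrt{d/M}\le CA.$$

Concatenate $p$ such cubes and pad with zeros. The result has dimension $pk\asymp r\kappa$, and $\mathcal R\le Cr$ on it by (9). □

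**Penalties with bounded ratio.** In the proof of Lemma 11, take $M=n$, $k=\lfloor cn^{1/(2m+1)}\rfloor$ and $s=\lfloor n/(16m^2k)\rfloor$. Outside $I$, set $\theta=3\alpha/\gamma$ and $f^{(m)}=\theta\phi_v$. This translates the cube by a fixed vector and gives $\max\lambda/\min\lambda\le2$. Since $|I|\asymp n$, the bounds of the lemma change only by constants. The cube lies in $\mathcal B(1)$ for small $c$. Its ideal risks are $O(n^{1/(4m+1)})$, and its minimax risk is at least of order $n^{1/(2m+1)}$.

## Appendix C: Proof of Theorem 2 and the upper bound in Theorem 1

Let $P_T$ be the projection onto vectors that are polynomial on each leaf of $T$, and put

$$\mathcal D(f)=\min_T\{\|f-P_Tf\|^2+|T|\}.$$

We first bound the risk of mGCV by $\mathcal D(f)$. This is a standard model selection argument; compare Baraud, Giraud and Huet (2009).

**Lemma 12.** *If $\mathcal D(f)\le n/(1042m)$, then $n\mathbb EL_n(\hat{\boldsymbol\lambda})\le C\mathcal D(f)$. For every $f\in\mathcal B(A)$, we have $n\mathbb EL_n(\hat{\boldsymbol\lambda})\le C(1+A^2)\mathcal D(f)$.*

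*Proof.* For $\boldsymbol\lambda^T\in\Lambda_n$, the matrix $S=S(\boldsymbol\lambda^T)$ is a projection whose rank $d$ satisfies $520|T|\le d\le n/2$. Its squared bias $\beta$ is at most $\|f-P_Tf\|^2$. Expanding (3), we obtain

$$Q_T:=(1-d/n)^2\{n\,\mathrm{mGCV}_n-\|\epsilon\|^2\}=\beta+2\epsilon^T(I-S)f-\|S\epsilon\|^2+(2-d/n)\,d\,\|\epsilon\|^2/n.$$

Fix $t\ge0$ and put $x=2|T|+t\le d/260+t$. There are at most $4^k$ trees with $k$ leaves. Hence, with probability at least $1-Ce^{-t}$, the following hold for all $T$:

$$\|S\epsilon\|^2\le(\sqrt d+\sqrt{2x})^2\le1.1d+22x,\qquad2|\epsilon^T(I-S)f|\le\beta/2+4x,$$

and $\big|\|\epsilon\|^2-n\big|\le2\sqrt{nt}+2t$. On this event,

$$\beta/2+d/5-70t\le Q_T\le3\beta/2+3d+48t.$$

Since $1/4\le(1-d/n)^2\le1$, the selected tree has $\beta+d\le C\{\min_{\Lambda_n}(\beta+d)+t\}$. The same bound holds for its loss $\beta+\|S\epsilon\|^2$. Integration over $t$ gives $n\mathbb EL_n(\hat{\boldsymbol\lambda})\le C\min_{\Lambda_n}(\beta+d)$.

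If $\mathcal D(f)\le n/(1042m)$, the tree attaining $\mathcal D(f)$ is admissible. Otherwise the one-leaf tree gives the bound $C(nA^2+1)\le C(1+A^2)\mathcal D(f)$. □

Let $Z\subset\{1,\dots,n\}$ contain 1 and $n$. Grow a tree by halving $J$ whenever $|J|\ge2$ and $J^*\cap Z\ne\emptyset$. At most $\min\{2n/\ell,C|Z|\}$ intervals of length $\ell$ are halved. The tree therefore has at most $C|Z|\log(2+n/|Z|)$ leaves.

Call a leaf *regular* if it contains at least two design points. For such a leaf, $J^*$ lies strictly between consecutive points of $Z$. Its parent was halved, so a point $z\in Z$ nearest to $J$ satisfies

$$|J|\le|x-z|\le8m|J|\qquad\text{for all }x\in J. \tag{12}$$

The next lemma uses the adaptive subdivision of Birman and Solomjak (1967).

**Lemma 13.** *For $u\in W_2^m$, put $q(J)=|J|^{2m-1}(\int_J|u^{(m)}|)^2$. Then*

$$\mathcal D(f)\le2\|f-u\|^2+C|Z|\log(2+n/|Z|)+C\sum_{J\ \mathrm{regular}}\min\{|J|,\,q(J)^{1/(2m+1)}\}.$$

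*Proof.* Within each regular leaf $J$, continue to halve any interval $I$ with $|I|\ge2$ and $q(I)>1$. At depth $j$ below $J$, the values $\sqrt{q(I)}$ sum to $2^{-j(m-1/2)}\sqrt{q(J)}$. So at most $\min\{2^j,2^{-j(m-1/2)}\sqrt{q(J)}\}$ intervals are halved at that depth. The total is at most $Cq(J)^{1/(2m+1)}$, and also at most $|J|$.

On a final leaf with at least two design points, Taylor's formula bounds the squared distance from $u$ to the polynomials by $q(I)\le1$. On the other leaves this distance is zero. □

The following inequality is the main step. It holds for every penalty function.

**Lemma 14.** *If $r$ is the risk at some $\theta$, then*

$$\mathcal D(f)\le Cr\Big[\log(2+n/r)+\min\big\{(\|f\|^2/r)^{1/(4m+2)},\ (rn^{2m-1})^{1/4m}\big\}\Big].$$

*Proof.* Let $u$ be the fit to the noiseless data $f$. Put $b=f-u$ and $g=\phi_b$, so that $u^{(m)}=\theta g$. Write $E(J)=\int_J\theta g^2$. Then

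$$\|b\|^2\le r,\qquad g^2\le rn^{2m-1},\qquad E([1,n])=b^Tu\le\sqrt r\,\|f\|. \tag{13}$$

*Step 1: the set $Z$.* Call a dyadic interval $J$ *heavy* if $J^*\subset[1,n]$ and $|J|^{2m-1}\int_J\theta>1$. For such $J$, Lemma 8 gives $w_J^TGw_J\ge c\|w_J\|^2$. By Lemma 9(a), a family of heavy intervals with disjoint $J^*$ has at most $Cr$ members.

Among heavy intervals, repeatedly select the $J^*$ with the smallest right endpoint, and discard all those containing that endpoint. The selected $J^*$ are disjoint. We thus obtain at most $Cr$ integers that meet $J^*$ for every heavy $J$. Add 1 and $n$. Add at most $r$ further integers so that $\sum b_i^2\le1$ strictly between any two consecutive points. The resulting set $Z$ has $|Z|\le Cr$.

No regular leaf is heavy. The integral $\int_J\theta|g|$ is at most each of $\{E(J)\int_J\theta\}^{1/2}$, $\ \sup_J|g|\int_J\theta$ and $E(J)/\inf_J|g|$. Hence a regular leaf of length $\ell$ satisfies

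$$q(J)\le\min\left\{E(J),\ \ \ell^{1-2m}\sup_Jg^2,\ \ \frac{E(J)^2}{\ell^{1-2m}\inf_Jg^2}\right\}. \tag{14}$$

*Step 2: summation over scales.* Group the regular leaves by their nearest point $z\in Z$ and by the side of $z$ on which they lie. There are at most $Cr$ groups. By (12), a group has at most $C$ leaves of each length. Fix a group $\mathcal G$, and let $E_{\mathcal G}=\sum_{J\in\mathcal G}E(J)$. We claim that

$$\sum_{J\in\mathcal G}q(J)^{1/(2m+1)}\le C\big\{|\mathcal G|+E_{\mathcal G}^{1/(2m+1)}\big\}. \tag{15}$$

Let $\pi(x)=\sum_{j<m}a_j(x-z)^j$ agree with $g$ on the open cell adjacent to $z$ on the relevant side. The difference $g(x)-\pi(x)$ involves only the $b_i$ between $z$ and $x$, excluding $b_z$. By the choice of $Z$, we have $|g-\pi|\le C\ell^{m-1/2}$ on any leaf of length $\ell$ in $\mathcal G$. Put

$$H(\ell)=\ell^{1-2m}\max_{j<m}a_j^2\ell^{2j},\qquad\text{so that}\qquad H(2\ell)\le H(\ell)/2.$$

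The second bound in (14) gives $q(J)\le C\{1+H(\ell)\}$. For any fixed $C_1$, the leaves with $H(\ell)\le C_1$ therefore contribute at most $C|\mathcal G|$ to (15).

For all but $C$ dyadic lengths $\ell$, one of the numbers $|a_j|\ell^j$ is at least $2m(8m)^m$ times each of the others. By the first bound in (14), the exceptional lengths contribute at most $CE_{\mathcal G}^{1/(2m+1)}$.

For the remaining lengths, (12) gives $|\pi|\ge\frac12\max_j|a_j|\ell^j$ on $J$. If $H(\ell)>C_1$ and $C_1$ is large enough, it follows that $\ell^{1-2m}\inf_Jg^2\ge H(\ell)/16$. Then (14) gives

$$q(J)\le C\min\{H(\ell),\,E_{\mathcal G}^2/H(\ell)\}.$$

Sum separately over $H(\ell)\le E_{\mathcal G}$ and $H(\ell)>E_{\mathcal G}$. Since $H(2\ell)\le H(\ell)/2$, both sums are dominated by geometric series. This proves (15).

*Step 3: conclusion.* By Hölder's inequality and (13),

$$\sum_{\mathcal G}E_{\mathcal G}^{1/(2m+1)}\le Cr(\|f\|^2/r)^{1/(4m+2)}.$$

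With (15) and Lemma 13, this gives the bound with the first term of the minimum.

For the second term, (13) and (14) give $q(J)\le rn^{2m-1}\ell^{1-2m}$. Each group then contributes to the sum in Lemma 13 at most

$$C\sum_{\ell\text{ dyadic}}\min\{\ell,(rn^{2m-1}\ell^{1-2m})^{1/(2m+1)}\}\le C(rn^{2m-1})^{1/4m}.\qquad\square$$

Suppose now that $f\in\mathcal B(A)$, $A\ge1$ and $\mathcal R(f)\le r\le n$. The bound in Lemma 14 is continuous and increasing in $r$, so it holds with this $r$. Its logarithm is at most a constant times each of the first two terms of (11). Thus $\mathcal D(f)\le Cr\kappa'$, where $\kappa'$ is the minimum of those two terms.

If $Cr\kappa'\le n/(1042m)$, the first part of Lemma 12 gives the upper bound in (6). Otherwise the estimator $y$, whose risk is $n$, gives it. Theorem 2 follows from the second part of Lemma 12 with $r=\mathcal R(f)$. □

## Appendix D: Proof of Theorem 4

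(a) If $f$ has $k$ polynomial pieces, then $\mathcal R(f)\le mk$ by (9).

Otherwise there are infinitely many points with no neighborhood on which $f$ is a polynomial. For any $k$, we can then find $k$ disjoint closed subintervals of $[0,1]$ on each of which $f$ is not a polynomial. Let $v_j$ be the normalized residual of the polynomial least squares fit to $f$ on the $j$th interval, extended by zero. Convergence of Riemann sums gives $(v_j^Tf)^2\ge c_kn$ for large $n$, with $c_k>0$. Since $\|f\|=O(\sqrt n)$, Lemma 9(b) excludes $r\le k/8$ for large $n$, uniformly in $\theta$. Hence $\mathcal R(f)\to\infty$.

(b) Here constants depend on $f$. In the rescaled units, $|f^{(m)}|\le Cn^{-m}$ everywhere, and $|f^{(m)}|\ge cn^{-m}$ on an interval of length $cn$.

For the lower bound, let $r$ be the risk at some $\theta$, and put $k=\lceil8r\rceil$. We may assume that $k\le\sqrt n$. In the interval just mentioned, place $k$ disjoint intervals $J^*$ with $|J|\asymp n/k$. By (7) and Lemma 8, $(w_J^Tf)^2/\|w_J\|^2\ge cnk^{-2m-1}$. Lemma 9(b) gives $nk^{-2m}\le C\sqrt{nk}$, that is, $k\ge cn^{1/(4m+1)}$.

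For the upper bound, (9) reduces the problem to the case $f^{(m)}\ge0$. Put

$$c_i=\{i(n-m+1-i)\}^m\quad(1\le i\le n-m),\qquad v=\sqrt d\,n^{-m-1/2}D^Tc.$$

Then $\|v\|^2\le Cd$. The function $\phi_v$ is nonnegative, and its integral over the $i$th cell is at least $c\sqrt{d/n}\,\min(i,n-i)^m$.

On each cell, let $\theta$ be the ratio of the integrals of $f^{(m)}$ and $\phi_v$. By (10), $f$ is within $C/n$, at each design point, of a function whose $m$th derivative is $\theta\phi_v$. By Lemma 10(a), the squared bias is at most $C(d+1)$.

Where $\min(i,n-i)\asymp\ell$, we have $\theta\le C\sqrt{n/d}\,(n\ell)^{-m}$. Lemma 10(b), applied to these dyadic ranges, gives

$$\operatorname{tr}S^2\le C\sum_{\ell\le n,\ \ell\text{ dyadic}}\{1+(\ell/n)^{1/2}(n/d)^{1/4m}\}\le C\{\log n+(n/d)^{1/4m}\}.$$

Take $d=n^{1/(4m+1)}$. □

## Appendix E: Proof of Theorem 5

For the upper bounds, we obtain the penalties as Lagrange multipliers.

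**Lemma 15.** *Let $f\in\mathbb R^M$. Let $u^{(m)}$ have constant sign on $[1,M]$, and put $a=M^{m-1}\int|u^{(m)}|$. Then*

$$\mathcal L(f)\le C\{\|f-u\|^2+\log(eM)+a^2\}.$$

*Proof.* We may assume that $M>m$. By symmetry and continuity, we may also assume that $u^{(m)}\ge0$ and that each $\alpha_i=\int_i^{i+1}u^{(m)}$ is positive. Let $\hat u$ minimize $\|y-h\|^2$ over $h\in W_2^m$, subject to

$$\int_i^{i+1}(h^{(m)})^2\le\alpha_i^2\qquad\text{for all }i.$$

A minimizer exists by weak compactness, and $h=0$ is strictly feasible. Lagrange multipliers therefore exist, so $\hat u$ is an adaptive spline for some $\lambda_i\ge0$ depending on $y$. Hence $\mathcal L(f)\le\mathbb E\|\hat u-f\|^2$.

For a function $h$, obtain $\bar h$ by averaging $h^{(m)}$ over each cell and keeping the lower derivatives at 1 fixed. Then $\bar u$ is feasible. With $e=\hat u-\bar u$, the projection inequality gives $\|e\|^2\le(y-\bar u)^Te$. The constraints and the Cauchy–Schwarz inequality give $\bar e^{(m)}\le0$. By (10), both $\|u-\bar u\|$ and $\|e-\bar e\|$ are at most $\zeta=2a/\sqrt M$.

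By Rolle's theorem, $\bar e$ has at most $m$ monotone pieces. Let $W$ be the supremum of $\epsilon^Th$ over unit vectors with at most $m$ monotone pieces. Then

$$\|e\|^2\le(\|f-u\|+\zeta)\|e\|+W(\|e\|+\zeta)+\zeta\|\epsilon\|. \tag{16}$$

We bound $W$ as Bellec (2018) does for convex sequences. The projection of a standard Gaussian vector onto the monotone cone in $\mathbb R^k$ has expected squared norm $\sum_{j\le k}1/j$ (Amelunxen et al., 2014). Now $W$ is the maximum of at most $(2M)^m$ norms of projections, each onto a product of at most $m$ monotone cones. Each norm is a 1-Lipschitz function of $\epsilon$. Gaussian concentration gives $\mathbb EW^2\le C\log(eM)$, and the lemma follows from (16). □

To prove Theorem 5(b), cut at the sign changes of $f^{(m)}$ using (9). Then apply Lemma 15 with $u=f$, for which $a=O(1)$.

For the upper bound in Theorem 5(a), take any $u$ with $N(u)<\infty$. Let $Z$ consist of 1, $n$ and the integer parts of the $N(u)-1$ division points. The associated tree has at most $CN(u)\log n$ leaves. If $J$ is a regular leaf, then $u^{(m)}$ has constant sign on $J^*$. So (7) and Lemma 8 give

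$$q(J)\le|J|^{2m-1}(w_J^Tu)^2\le C\|u\|_{J^*}^2. \tag{17}$$

Apply Lemma 15 on each regular leaf, where

$$a^2\le q(J)/|J|\le C(A^2+\|f-u\|_{J^*}^2).$$

Each other leaf contributes at most 1. A point belongs to at most $C\log n$ of the sets $J^*$. Therefore (9) gives $\mathcal L(f)\le C(\log n)^2\{\|f-u\|^2+N(u)\}$, as required.

The lower bound rests on the transience of a random walk taken jointly with its integral; compare McKean (1963). We need a version that is uniform over perturbations of the noise.

**Lemma 16.** *With probability at least $1/2$, the following holds for every $e\in\mathbb R^n$. The interval $[0,n]$ can be divided into at most $\omega_n(1+\|e\|^2)$ intervals, on each of which*

$$V(x)=\sum_i(\epsilon_i-e_i)(x-i)_+$$

*is nonnegative or nonpositive.*

*Proof.* By extending the noise, we may assume that $n$ is a power of 2. We may also assume that $\|e\|^2\le n$, since $2n$ intervals always suffice. Let $U(x)=\sum_i\epsilon_i(x-i)_+$, and let primes denote right derivatives. Put $K=3\sqrt{\log n}+3$.

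*Step 1: an event for the noise.* Fix a dyadic length $\ell$ and a linear function $p$, and set

$$X_k=\big(\ell^{-3/2}(U+p)(k\ell),\ \ell^{-1/2}(U+p)'(k\ell)\big).$$

Given the noise up to $k\ell$, the vector $X_{k+j}$ is Gaussian. Its covariance determinant is $(j\ell)^2\{(j\ell)^2-1\}/(12\ell^4)$, which is at least $j^4/16$ for $j\ge2$. It therefore lies in $[-K,K]^2$ with conditional probability at most $CK^2/j^2$.

Given any past, the expected number of later visits to this square is thus at most $CK^2$. Apply Markov's inequality repeatedly at visit times. With probability at least $1-n^{-20}$, the total number of visits is at most $M=C(\log n)^2$.

By a union bound, two properties hold together with probability at least $1/2$:

- The bound $M$ holds for all dyadic $\ell$ and all $p$ with coefficients in $n^{-1}\mathbb Z\cap[-n^3,n^3]$.
- Every sum of $j$ consecutive $\epsilon_i$ is at most $3\sqrt{j\log n}$ in absolute value.

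We work on this event.

*Step 2: critical intervals.* Call a dyadic interval *critical* if $V$ has a zero in its closure and is not monotone on it. Unit intervals are not critical, and the parent of a critical interval is critical. Each maximal noncritical interval splits into at most two intervals of constant sign. It therefore suffices to count the critical intervals.

Fix an integer $h\ge1$, and call a dyadic interval $J$ *quiet* if $\|e\|_J^2\le8^{-h}$. We claim that a quiet $J$ has at most $M$ critical descendants of any length $\ell\ge2^{-h}|J|$.

On $J$, the entries of $e$ to the left of $J$ contribute a linear function to $V$. Round its coefficients to the grid of Step 1, obtaining $p$. This changes values and slopes by at most 1. The entries of $e$ in $J$ contribute at most $\ell^{3/2}$ to $|V|$ and at most $\ell^{1/2}$ to $|V'|$.

On a critical descendant of length $\ell$, the derivative $V'$ takes both signs and $V$ has a zero. Hence $|V'|\le(K-2)\ell^{1/2}$ and $|V|\le(K-2)\ell^{3/2}$ there. Its left endpoint is thus a visit of $X_k$ to $[-K,K]^2$. This proves the claim.

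*Step 3: counting.* Descendants of quiet intervals are quiet. Iterating the claim, a quiet interval contains at most $(1+\log_2n)M^{1+(\log_2n)/h}$ critical intervals. At most $(1+\log_2n)8^h\|e\|^2$ dyadic intervals are not quiet. Each maximal quiet interval is the root or a child of one of these. Taking $h=\lceil\sqrt{\log n\log\log n}\,\rceil$ completes the proof. □

Let $m\ge2$. Let $u$ be the fit to $y$ for any positive finite $\lambda$, and put $e=u-f$. By (8), $\epsilon-e\in\mathcal V$ and $u^{(m)}=\theta\phi_{\epsilon-e}$. Since $\epsilon-e$ is orthogonal to linear functions, the $(m-2)$th derivative of $\phi_{\epsilon-e}$ is $\pm V$.

Each integration at most doubles the number of intervals of constant sign. On the event of Lemma 16, we therefore have

$$\mathcal K(f)\le\|e\|^2+N(u)\le C\omega_n(1+\|e\|^2)$$

for all $\lambda$ at once. Take the infimum over $\lambda$, take expectations, and use $\mathcal L(f)\ge m$. After enlarging the constant in $\omega_n$, we obtain $\mathcal K(f)\le\omega_n\mathcal L(f)$. □

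## Appendix F: Proofs of Theorems 6 and 7

**Proof of Theorem 6.** Choose $u$ with $\|f-u\|^2+N(u)\le2\mathcal K(f)$. Since $\mathcal K(f)\le nA^2+1$, we have $\|u\|^2\le Cn$. The tree used for (17) has at most $C\mathcal K(f)\log n$ leaves, and $\sum_Jq(J)\le Cn\log n$ over its regular leaves. Lemma 13 and Hölder's inequality give

$$\mathcal D(f)\le C(\log n)\,\mathcal K(f)^{2m/(2m+1)}n^{1/(2m+1)}.$$

The upper bound now follows from Lemma 12 and Theorem 5(a).

For the lower bound, put $p=\lfloor n\rho/(C_1\log n)\rfloor$ and $M=\lfloor n/p\rfloor$, where $C_1$ is large. Apply Lemma 11 with

$$k=\lfloor c_1M^{1/(2m+1)}\rfloor,\qquad s=\lfloor M/(16m^2k)\rfloor.$$

For small $c_1$, each function in the cube satisfies

$$\max_i|f(i)|\le M^{m-1}\int f^{(m)}\le Ck^{m+1/2}/\sqrt M\le1.$$

Lemma 15 gives $\mathcal L\le C\log n$ on this cube. Concatenate $p$ such cubes and pad with zeros. By (9), $\mathcal L\le n\rho$ on the resulting cube. Its dimension is $pk\ge cn(\rho/\log n)^{2m/(2m+1)}$, which proves the lower bound. The last assertion follows by taking the smallest permitted $\rho$ and using $L_n^*\ge m\sigma^2/n$. □

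**Proof of Theorem 7.** We return to the original units. Almost surely $f\in C^{m+1}$. Condition on $\xi_1,\xi_2,\dots$. By Sard's theorem, for almost every $\xi_0$ all zeros of $f^{(m)}$ are simple, and hence finite in number. Theorem 4 then gives (A.1), and Theorem 5(b) gives

$$n\inf_{\boldsymbol\lambda}L_n(\boldsymbol\lambda)=O_p(\log n). \tag{18}$$

Put $k=\lfloor n^{1/(2m+6)}\rfloor$. The vectors $(\cos2\pi jx_i)_{i\le n}$, $1\le j\le k$, are orthogonal with squared norm $n/2$. Condition on $\mathbf y$, on $\xi_0$ and on the $\xi_j$ with $j>k$. The coordinates of $\mathbf f$ along the corresponding unit vectors are then independent Gaussian variables. Their variances are at least some $c=c(\delta,\sigma)>0$.

A Gaussian measure gives the most mass to a ball of fixed radius when the ball is centered at the mean. Hence, under the joint law of $f$ and $\mathbf y$,

$$P\{nL_n(\hat{\mathbf f})\le ck/2\}\le P\{\chi_k^2\le k/2\}\le e^{-k/16}.$$

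The right side is summable in $n$. By Fubini's theorem, $P_f\{nL_n(\hat{\mathbf f})\le ck/2\}\to0$ for almost every $f$. Together with (18), this proves the theorem. □

## References

Abramovich, F. and Steinberg, D. M. (1996). Improved inference in nonparametric regression using $L_k$-smoothing splines. *Journal of Statistical Planning and Inference* **49** 327–341.

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference* **3** 224–294.

Arlot, S. and Bach, F. (2009). Data-driven calibration of linear estimators with minimal penalties. arXiv:0909.1884.

Baraud, Y., Giraud, C. and Huet, S. (2009). Gaussian model selection with an unknown variance. *The Annals of Statistics* **37** 630–672.

Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *The Annals of Statistics* **46** 745–780.

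Bellec, P. C. and Yang, D. (2019). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik* **2** 295–317.

Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. *Numerische Mathematik* **31** 377–403.

Devroye, L. and Lugosi, G. (2000). Variable kernel estimates: on the impossibility of tuning the parameters. In *High Dimensional Probability II* 405–424. Birkhäuser, Boston.

Donoho, D. L. (1997). CART and best-ortho-basis: a connection. *The Annals of Statistics* **25** 1870–1911.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81** 425–455.

Kim, H. and Huo, X. (2014). Asymptotic optimality of a multivariate version of the generalized cross validation in adaptive smoothing splines. *Electronic Journal of Statistics* **8** 159–183.

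Kneip, A. (1994). Ordered linear smoothers. *The Annals of Statistics* **22** 835–866.

Li, K. C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *The Annals of Statistics* **14** 1101–1112.

McKean, H. P. (1963). A winding problem for a resonator driven by a white noise. *Journal of Mathematics of Kyoto University* **2** 227–235.

Pintore, A., Speckman, P. and Holmes, C. C. (2006). Spatially adaptive smoothing splines. *Biometrika* **93** 113–125.

Storlie, C. B., Bondell, H. D. and Reich, B. J. (2010). A locally adaptive penalty for estimation of functions with varying roughness. *Journal of Computational and Graphical Statistics* **19** 569–589.

Wang, X., Du, P. and Shen, J. (2013). Smoothing splines with varying smoothing parameter. *Biometrika* **100** 955–970.
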